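# THE WORK NEEDED FOR AN EXACT JOINT REPLENISHMENT POLICY: WORST-CASE AND SMOOTHED BOUNDS FOR SUCCESSIVE UNDERESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how the Successive Underestimation Method of Tanaka, Thach and Suzuki behaves on Goyal's joint replenishment problem when its tolerance is zero. Let $n$ be the number of items, $R$ the ratio of the upper to the lower bound on the basic cycle, and $K$ a bound on the integer multipliers. The method always stops at an exact optimum. Its iterations, and the local minima in its search interval, number at most $R(n+1)^{\log_2\log_2K}$ times a polynomial in $n$, $\log R$ and $\log K$. The same analysis gives an exact quasi-polynomial-time algorithm for all instances with polynomially bounded $R$. If the major set-up cost alone is drawn uniformly from $[S_0,2S_0]$, the expected number of iterations is $O(\rho^{1/3}\log(nK\rho))$, where $\rho$ is one plus the ratio of the total minor set-up cost to $S_0$. A family of instances attains this order.

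## 1. Introduction

This paper is concerned with the work needed to find an exactly optimal ordering policy for $n$ jointly replenished items. In Goyal's model [4] a major set-up cost is paid in every basic cycle of length $t$, and item $i$ is replenished in every $k_i$-th cycle. Optimizing the integers $k_i$ leaves a nonconvex, piecewise smooth function $F(t)$, to be minimized on an interval $[t_L,t_U]$.

Tanaka, Thach and Suzuki [14] minimize $F$ by the Successive Underestimation Method (SUM), which interpolates sampled values by functions $A/t+Bt$. They prove that it is finite for a positive tolerance, but do not bound its iterations. Their experiments single out the ratio $R=t_U/t_L$. With five items, as $R$ rises from 4 to 89, the average number of candidates examined by Goyal's method rises from 16 to 727. The iterations of SUM rise only from 6 to 19.

The exact methods of Goyal [4], Viswanathan [16] and Porras and Dekker [10] narrow the interval and then visit the pieces of $F$ one at a time. The general bound this gives is the number of pieces, which can be exponential in the input length even when $R<2$. Wildeman, Frenk and Dekker [17] use Lipschitz optimization with a tolerance. The approximation schemes of Lu and Posner [8] and Schulz and Telha [11] take time polynomial in the reciprocal of the tolerance. Hardness results have been proved for variants with integer cycle times or free empty set-ups [2],[11],[12],[15].

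Our purpose is to find out what SUM does with tolerance zero, and how far $R$ and the set-up costs control its work. Let $K$ bound the multipliers on $[t_L,t_U]$, and let $\rho$ be the ratio of the sum of all set-up costs to the major one. We prove the following.

(a) SUM stops at an exact optimum. Its iterations, and the local minima of $F$ in $[t_L,t_U]$, number at most $R(n+1)^{\log_2\log_2K}$ times a polynomial in $n$, $\log R$ and $\log K$. A companion algorithm solves a rational instance of length $L$ in $R\,L^{O(\log L)}$ bit operations.

(b) If the items are arbitrary and only the major set-up cost is random, uniform on $[S_0,2S_0]$, then SUM takes $O(\rho^{1/3}\log(nK\rho))$ iterations in expectation.

(c) On a family of instances the order in (b) is attained, however the sample points are chosen. Without the random perturbation the bound in (b) is false.

We know of no earlier subexponential exact algorithm for polynomially bounded $R$, and of no earlier smoothed analysis of the problem.

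Several tools are borrowed. Bounding iterations by an integral follows the analysis of Piyavskii's method by Hansen, Jaumard and Lu [5]; see also [1]. A bound linear in the number of pieces is classical for a related parametric method [3]. The perturbation model is in the spirit of Spielman and Teng [13], whose approach Kelner and Nikolova [6] applied to low-rank quasi-concave minimization. Slicing a monotone set along diagonals is due to Minty [9]. Kuno and Konno [7] developed successive underestimation for multiplicative programs. The main new steps are the quadratic contraction in Proposition 4.4 and the comparison with the half cycle in Proposition 5.2.

Section 2 formulates the problem, and Section 3 analyzes SUM with tolerance zero. Sections 4, 5 and 6 prove (a), (b) and (c). Section 7 concludes.

## 2. Problem formulation and an exclusion radius

The data are positive, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

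Notations:

- $S$: major set-up cost,
- $a_i$: minor set-up cost of item $i$,
- $b_i$: half the product of its holding cost and its demand rate,
- $\tau_i=\sqrt{a_i/b_i}$: its economic cycle time.

For a vector $k$ of positive integers put $A(k)=S+\sum a_i/k_i$ and $B(k)=\sum b_ik_i$. We are to minimize

$$F(t)=\min_k\{A(k)/t+B(k)t\}=S/t+\Gamma+\sum_i e_i(t), \tag{2.1}$$

where

$$\Gamma=\sum_i2\sqrt{a_ib_i},\qquad e_i(t)=\min_{j=1,2,\dots}\frac{b_it}{j}\Bigl(j-\frac{\tau_i}{t}\Bigr)^2. \tag{2.2}$$

The minimum in $e_i(t)$ is attained at $j$ exactly when $j(j-1)\le(\tau_i/t)^2\le j(j+1)$. Let $k_i(t)$ be the least such $j$. Then $\tau_i/t-1/2<k_i(t)\le\tau_i/t+1$. The function $k_i$ drops from $j+1$ to $j$ at $t_{ij}=\tau_i/\sqrt{j(j+1)}$, which we call a *breakpoint of order $j$*. A *piece* is a maximal interval on which the vector $k(t)$ is constant.

Every global minimizer lies between the bounds of [14, Appendix],

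$$t_U=\Bigl(\frac{S+\sum a_i}{\sum b_i}\Bigr)^{1/2},\qquad t_L=\frac{S}{F(t_U)-\Gamma}.$$

Our three parameters are

$$R=\frac{t_U}{t_L}=1+\frac{t_U}{S}\sum_ie_i(t_U),\qquad \rho=1+\frac{\sum a_i}{S},\qquad K=2+\max_ik_i(t_L). \tag{2.3}$$

We assume $R>1$, since otherwise $t_U$ is optimal. Taking $k=(1,\dots,1)$ in (2.1) gives

$$t_UF(t_U)\le2\Bigl(S+\sum a_i\Bigr),\qquad\text{hence}\qquad R\le2\rho. \tag{2.4}$$

Neither $R$ nor $\rho$ bounds $K$. If $S=a_1=a_2=b_1=1$ and $b_2\to0$, then $\rho=3$ and $R\to1+(\sqrt3-1)^2<2$, while $[t_L,t_U]$ contains $\Theta(b_2^{-1/2})$ pieces.

From now on $x=\ln t$, and lengths are measured in $x$. Put $G(x)=F(e^x)$, $X=[\ln t_L,\ln t_U]$ and $m=\min G$. The cost of a fixed vector $k$ is

$$m_k\cosh(x-c_k),\qquad m_k=2\sqrt{A(k)B(k)}\ge m,\qquad c_k=\tfrac12\ln\frac{A(k)}{B(k)}.$$

Let $c(x)=c_{k(t)}$. The map $x\mapsto c(x)$ is one step of Goyal's alternating iteration (Routine R2 in [14]). Define the *exclusion radius* by

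$$r(x)=\operatorname{arcosh}\,(G(x)/m).$$

**Proposition 2.1** (i) The function $r$ is Lipschitz with constant 1. (ii) $|c(x)-x|\le r(x)$. (iii) Every local minimizer of $G$ satisfies $c(x)=x$.

Proof: The function $r$ is the minimum of the functions $\operatorname{arcosh}(\kappa\cosh(x-c_k))$ with $\kappa=m_k/m\ge1$. Each is 1-Lipschitz, because $\kappa^2\sinh^2u\le\kappa^2\cosh^2u-1$. This proves (i). For $k=k(t)$ we have $m\cosh r(x)=m_k\cosh(x-c_k)$, which gives (ii). The cost of this $k$ lies above $G$ and touches it at $x$, which gives (iii). □

## 3. Successive underestimation with tolerance zero

By (2.1), $tF(t)$ is a concave function of $t^2$. Let $\mathcal T\subset X$ be a finite set of *samples* containing the ends of $X$. On each *gap* between consecutive samples, replace this concave function by its chord. The result is an underestimator $G_{\mathcal T}\le G$, equal to $G$ on $\mathcal T$ and of the form $\alpha e^{-x}+\beta e^x$ on each gap. We state the method of [14] with a relative tolerance $0\le\varepsilon<1$, as in the experiments there.

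**Algorithm 3.1 (SUM)**
Initialization: Let $\mathcal T$ consist of the two ends of $X$.
Iteration: Find a minimizer $y$ of $G_{\mathcal T}$ on $X$, and put $\lambda=G_{\mathcal T}(y)$. If $\lambda\ge(1-\varepsilon)G(y)$, return $y$. Otherwise add $y$ to $\mathcal T$ and repeat. □

Ties may be broken arbitrarily. An added point $y$ is interior to a gap, so on that gap

$$G_{\mathcal T}(x)=\lambda\cosh(x-y),\qquad0<\lambda\le m. \tag{3.1}$$

**Proposition 3.1** If $y$ is added and $z$ is an earlier sample, then $|y-z|\ge r(z)$.

Proof: If $z$ is a neighbor of $y$, then (3.1) gives $G(z)\le m\cosh(y-z)$. The other samples lie beyond a neighbor, and Proposition 2.1(i) extends the inequality to them. □

**Proposition 3.2** No piece contains more than five samples.

Proof: Let $c$ be the value of $c(\cdot)$ on the piece. By symmetry it suffices to show that at most two samples in the piece lie to the left of $c$. Otherwise let $y_3<y_2<y_1<c$ be the first three such samples to appear, indexed by position.

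Proposition 2.1(ii) gives $r(y_i)\ge c-y_i$, so no point of $(y_i,c)$ is added after $y_i$. Hence they appear in the order $y_1,y_2,y_3$. When $y_2$ is added its right neighbor is $y_1$, and when $y_3$ is added its right neighbor is $y_2$.

Let $\lambda$ be the value in (3.1) when $y_2$ is added, and let $z$ be the left neighbor of $y_3$ when $y_3$ is added. Then $z$ lies in the closed gap that was split by $y_2$. Therefore

$$\lambda\cosh(y_2-z)\le G(z)\le m\cosh(y_3-z),\qquad m\le G(y_1)=\lambda\cosh(y_1-y_2).$$

Since $\cosh(y_2-z)\ge\cosh(y_2-y_3)\cosh(y_3-z)$, we obtain

$$y_2-y_3\le y_1-y_2<c-y_2\le r(y_2).$$

This contradicts Proposition 3.1. □

Let $V(s)$ be the measure of $\{x\in X\mid r(x)\le s\}$, and let $\nu(s)$ be the number of pieces that meet this set. Put

$$I(\delta)=\int_X\frac{dx}{\max\{r(x),\delta\}}=\int_\delta^\infty\frac{V(s)}{s^2}\,ds. \tag{3.2}$$

**Theorem 3.1** Algorithm 3.1 stops for every $\varepsilon\ge0$, and for $\varepsilon=0$ it returns a global minimizer. Its number $N$ of iterations satisfies

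$$N\le1+2I(\delta)+5\nu(\delta)\qquad\text{for every }\delta>0. \tag{3.3}$$

If $\varepsilon>0$, then also $N\le1+2I(\sqrt\varepsilon)$.

Proof: Finitely many pieces meet $X$, so the algorithm stops by Proposition 3.2. For $\varepsilon=0$ it stops with $G(y)\le\lambda\le m$.

The number $N$ equals the number of final gaps. Suppose $N>1$, and take a final gap of length $g$. By Proposition 3.1 one of its ends has $r\le g$, so $r\le2g$ throughout the gap. If $g\ge\delta/2$, the gap contributes at least $1/2$ to $I(\delta)$. If $g<\delta/2$, its left end is a sample with $r\le\delta$, and there are at most $5\nu(\delta)$ of those. This proves (3.3).

Now let $y$ be the later end of the gap. When it was added, we had $\lambda\ge m/\cosh g$ and $G(y)\le m\cosh2g$. Hence

$$1-\varepsilon>\lambda/G(y)\ge e^{-5g^2/2}\ge1-5g^2/2.$$

So $g>\sqrt\varepsilon/2$, and for $\delta=\sqrt\varepsilon$ there are no short gaps. □

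## 4. A quasi-polynomial bound in the worst case

We will show that points which are almost fixed by Goyal's iteration form few clusters.

**Definition 4.1** A point $x$ is *$s$-stationary* if $|c(x)-x|\le s$. A breakpoint of order $j$ is *$\ell$-coarse* if $j+1<1/\ell$, and *$\ell$-fine* otherwise.

**Proposition 4.1** Let $x<x'$ be $s$-stationary, with $s\le1/10$ and $x'-x\le1/10$. Let $J$ be the sum of $a_i/(j(j+1))$ over the breakpoints $t_{ij}$ in $(t,t']$. Then

$$x'-x\le2s+\frac{3J}{2A(k(t))}.$$

Proof: Write $A,B$ and $A',B'$ for the coefficients at $x$ and at $x'$. Passing $t_{ij}$ raises $A$ by $a_i/(j(j+1))$ and lowers $B$ by $b_i=a_i/(j(j+1)t_{ij}^2)$. Thus $A'-A=J$ and $B-B'\le J/t^2$. Moreover $t^2B'=A'e^{2x-2c(x')}\ge Ae^{-2/5}$. It follows that

$$2(x'-x-2s)\le2(c(x')-c(x))=\ln\frac{A'}{A}+\ln\frac{B}{B'}\le(1+e^{2/5})\frac JA\le\frac{3J}{A}.\quad\square$$

**Proposition 4.2** Consider the breakpoints of one item in an interval of length at most $\ell$. If one of them is $\ell$-coarse, it is the only one. If all are $\ell$-fine, the sum of $1/(j(j+1))$ over their orders is at most $4\ell^2$.

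Proof: The breakpoints of orders $j$ and $j+1$ are at distance $\frac12\ln\frac{j+2}{j}>\frac1{j+1}$. Let the orders in the interval be $j,\dots,j+p-1$. If $p\ge2$, then $\ell>1/(j+1)$, so all are fine. In that case also $\ell>(p-1)/(j+p-1)$, and the sum is

$$\frac{p}{j(j+p)}\le\frac{2(p-1)}{j+p-1}\cdot\frac{2}{j+1}\le4\ell^2.$$

A single fine breakpoint gives at most $2/(j+1)^2\le2\ell^2$. □

The next estimate, proved in the Appendix, is where the particular bounds $t_L$ and $t_U$ enter.

**Proposition 4.3** For $t\in[t_L,t_U]$ we have $\sum_{i:\,\tau_i\ge2t_U}a_i\le\frac83R\,A(k(t))$.

Put

$$d=\lceil\log_2\log_2K\rceil,\qquad M=(1+64R\ln R)(n+1)^{d+1}.$$

**Proposition 4.4** For every $s\ge0$, the $s$-stationary points of $X$ can be divided into at most $M$ sets of diameter at most $4s$.

Proof: Let $\ell_p=2^{-2^p}/(32R)$, so that $\ell_0=1/(64R)$ and $\ell_{p+1}=32R\ell_p^2$. Begin with at most $1+64R\ln R$ sets of diameter at most $\ell_0$.

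At stage $p=0,1,\dots,d$ the sets have diameter at most $\max\{4s,\ell_p\}$. If $\ell_p\le4s$ we are done. Otherwise cut each set at the $\ell_p$-coarse breakpoints in its convex hull, assigning a cut point to the part on its right. By Proposition 4.2 this gives at most $n+1$ parts.

Let $x<x'$ lie in one part. All breakpoints in $(t,t']$ are $\ell_p$-fine. Such a breakpoint has order $j\ge64R-1$, so its item has $\tau_i\ge jt_L\ge2t_U$. Propositions 4.1–4.3 now give

$$x'-x\le2s+\tfrac32\cdot4\ell_p^2\cdot\tfrac83R=2s+\tfrac12\ell_{p+1}\le\max\{4s,\ell_{p+1}\}.$$

This is the bound required for the next stage.

Every breakpoint in $X$ has $j+1<K<1/\ell_d$. So at stage $d$ all breakpoints are coarse. Within each resulting part $J=0$, and the diameter is at most $2s$. □

**Theorem 4.1** The function $F$ has at most $M$ local minimizers in $[t_L,t_U]$. For every $\varepsilon\ge0$, Algorithm 3.1 stops after $O(M(n+\log K))$ iterations.

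Proof: The first claim follows from Propositions 2.1(iii) and 4.4 with $s=0$. By Proposition 2.1(ii), points with $r\le s$ are $s$-stationary, so $V(s)\le4Ms$. Also $V(s)\le\ln R\le M$.

Take $\delta=1/(40K)$. Then (3.2) gives $I(\delta)\le4M\ln(40K)+M$. By Proposition 4.2, a subset of $X$ of diameter at most $4\delta$ meets at most $n+1$ pieces, so $\nu(\delta)\le(n+1)M$. Now apply (3.3). □

The numbers generated by SUM may become long. To bound bit operations we use bisection in the variable $w=t^2$.

**Algorithm 4.1**
Initialization: Find an integer $p_0\ge1$ with $R\le2^{p_0}\le4R$. Replace $t_L$ by $2^{-p_0}t_U$, and update $R$ and $K$. Divide $[t_L^2,t_U^2]$ into $2p_0$ intervals of the form $[w,2w]$.
Iteration $p=0,1,\dots$: For each current interval $[w,w']$ compute $k=k(\sqrt w)$. Discard the interval unless $w^2/w'\le A(k)/B(k)\le w'$. If $2^p<10K$, bisect the remaining intervals and repeat.
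Termination: List the vectors $k(t)$ with $t^2$ in a remaining interval. Return one that minimizes $A(k)B(k)$. □

**Theorem 4.2** On rational data of length $L$, Algorithm 4.1 returns an optimal vector $k$, whose best cycle time is $\sqrt{A(k)/B(k)}$. It uses

$$R\,(n+1)^{\log_2\log_2K}\,L^{O(1)}\le R\,L^{O(\log L)}$$

bit operations.

Proof: Approximating square roots gives $R$ within an additive error $1/10$ in polynomial time, which suffices to find $p_0$. All later arithmetic is rational.

Lowering $t_L$ multiplies $R$ and $K$ by at most 4, and hence $M$ by $O(n^2)$. Propositions 4.3 and 4.4 remain valid, because their proofs need only $t_U/t_L\ge1+(t_U/S)\sum e_i(t_U)$.

An interval of length $g$ in $x$ is kept exactly when its left end is $g$-stationary. If it contains a global minimizer, then $r\le g$ at its left end, so it is kept. In iteration $p$ all lengths lie between $2^{-p-2}$ and $2^{-p-1}$. Hence Proposition 4.4, with $s=2^{-p-1}$, shows that at most $9M$ intervals are kept.

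By Proposition 4.2, each final interval meets at most $n+1$ pieces. One of the listed vectors has $m_k=m$. Finally, (2.3) and (2.4) give $\log R=O(L)$ and $\log K=O(L)$, and all numbers used have polynomial length. □

**Corollary 4.1** On instances in which $R$ or $\rho$ is bounded by a polynomial in $L$, the problem is solvable exactly in time $L^{O(\log L)}$, whatever the demands and holding costs. It is not NP-hard on these instances unless all of NP is solvable in quasi-polynomial time. □

## 5. A cube-root law for a perturbed set-up cost

Fix the items, and draw $S$ uniformly from $\Sigma=[S_0,(1+\sigma)S_0]$, where $0<\sigma\le1$. A subscript shows dependence on $S$. The pieces and the vectors $k(t)$ do not depend on it. In this section $\rho$ and $K$ denote their largest values over $\Sigma$.

Multiplying all set-up costs by one factor, and all $b_i$ by another, does not affect the run of SUM. So we may assume $S_0=1$ and $\min G_{S_0}=1$. Then

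$$1\le m_S\le\sqrt2,\qquad\sum a_i<\rho,\qquad t_U\le4\rho,$$

the last by (2.4).

Fix $0<s\le1/20$. Let $Z$ be the compact set of pairs $(S,x)$ with $S\in\Sigma$, $x\in X_S$ and $r_S(x)\le s$. On $Z$ we have

$$G_S(x)\le m_S+s^2. \tag{5.1}$$

For $T$ an integer power of 2, let $Z_T$ be the part of $Z$ with $T\le e^x\le2T$. Let $Y_T$ be its projection on the $x$-axis, and let $\mu_T<1$ be the measure of $Y_T$. Let $v_T$ be the expected measure of $\{x\mid(S,x)\in Z_T\}$. Then

$$v_T\le\mu_T,\qquad\mathbb E\,V_S(s)=\sum_Tv_T.$$

**Proposition 5.1** $v_T\le4s\sqrt{T\mu_T/\sigma}$.

Proof: Assume $\mu_T>0$, and take $(S,x)$ and $(S',x')$ in $Z_T$. Adding the inequalities $G_S(x)\le G_S(x')+s^2$ and $G_{S'}(x')\le G_{S'}(x)+s^2$ gives

$$(S-S')(e^{-x}-e^{-x'})\le2s^2.$$

Let $u(x)$ be the measure of $Y_T\cap[x,\infty)$. For $x\le x'$ we have $0\le u(x)-u(x')\le2T(e^{-x}-e^{-x'})$. So for any two points of $Z_T$,

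$$(S-S')(u(x)-u(x'))\le4Ts^2. \tag{5.2}$$

The map $(S,x)\mapsto((S-1)/\sigma,\;u(x)/\mu_T)$ carries the uniform distribution on $\Sigma\times Y_T$ to that on the unit square. If two points in the image of $Z_T$ differ by $(h,h)$, then (5.2) gives $|h|\le2s\sqrt{T/(\sigma\mu_T)}$. Integrating over the lines parallel to the diagonal, the image has area at most twice this bound. That area is at least $v_T/\mu_T$. □

This alone would give a square root of $\rho$. The next result shows that long cycles are seldom competitive, because every multiplier can be doubled and the cycle halved.

**Proposition 5.2** If $T\ge60$, then $\mu_T=O(\rho s/T+\rho^{4/3}/T^2)$.

Proof: We may assume that $Y_T$ is nonempty, so $T\le4\rho$. For $(S,x)\in Z_T$ and $k=k(t)$, Proposition 2.1(ii) gives $A_S(k)=\frac12m_ke^{c_k}\ge\frac12Te^{-s}$. Hence

$$A_{S_0}(k)\ge\tfrac12A_S(k)\ge T/5,\qquad0\le c_S(x)-c_{S_0}(x)\le\frac1{2A_{S_0}(k)}\le\frac3T.$$

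Thus every point of $Y_T$ is $s'$-stationary for the one instance $S=S_0$, where $s'=s+3/T\le1/10$.

Take $x<x'$ in $Y_T$ with $\ell=x'-x\le T/(24000\rho)$. Let $H$ be the set of items having a $20\ell$-coarse breakpoint in $(t,t']$. For $i\in H$ let $j_i$ be its order, and put $J_H=\sum_{i\in H}a_i/(j_i(j_i+1))$. Propositions 4.1 and 4.2 give

$$\ell\le2s'+\frac{15}{2T}\bigl(J_H+1600\,\ell^2\rho\bigr),\qquad\text{hence}\qquad\ell\le4s'+\frac{15J_H}{T}. \tag{5.3}$$

It remains to bound $J_H$. Doubling a multiplier shows that $e_i(t/2)\le e_i(t)$ for every item. Choose $S$ with $(S,x)\in Z_T$. By (5.1), $F_S(t)\le F_S(t/2)+s^2$, that is,

$$\sum_i\bigl(e_i(t)-e_i(t/2)\bigr)\le S/t+s^2. \tag{5.4}$$

Let $i\in H$, $j=j_i$ and $q=\tau_i/t$. Then $\sqrt{j(j+1)}<q\le e^\ell\sqrt{j(j+1)}$ and $\ell<1/(20(j+1))$. Hence $0.41\le q-j\le0.56$ and $k_i(t)=j+1$. Using the multiplier $2j+1$ at $t/2$, we obtain from (2.2)

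$$e_i(t)-e_i(t/2)\ge b_it\Bigl(\frac{0.44^2}{j+1}-\frac{0.18^2}{2(2j+1)}\Bigr)\ge\frac{b_it}{6(j+1)}\ge\frac{a_i}{6t(j+1)^3}.$$

So (5.4) gives $\sum_{i\in H}a_i/(j_i+1)^3\le12(1+Ts^2)$. By Hölder's inequality,

$$J_H\le2\sum_{i\in H}\frac{a_i}{(j_i+1)^2}\le2\rho^{1/3}\bigl(12(1+Ts^2)\bigr)^{2/3}.$$

With (5.3) this yields $\ell=O(s+\rho^{1/3}/T+(\rho/T)^{1/3}s^{4/3})$.

Now cover $Y_T$ by $O(\rho/T)$ intervals of length $T/(24000\rho)$. The last bound applies to the diameter of $Y_T$ within each, so

$$\mu_T=O\bigl(\rho s/T+\rho^{4/3}/T^2+(\rho s/T)^{4/3}\bigr).$$

If $\rho s/T\le1$, the third term is at most the first. Otherwise the claim follows from $\mu_T<1$. □

**Theorem 5.1** Let the items be arbitrary, and let $S$ be uniform on $[S_0,(1+\sigma)S_0]$ with $0<\sigma\le1$. With $\varepsilon=0$, Algorithm 3.1 finds and certifies an exact optimum in

$$\mathbb E\,N=O\bigl(\sigma^{-1/2}\rho^{1/3}\log(nK\rho/\sigma)\bigr)$$

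iterations. With $0<\varepsilon<1$ we have $\mathbb E\,N=O(\sigma^{-1/2}\rho^{1/3}\log(2/\varepsilon))$, independently of $n$ and $K$.

Proof: For $T<60\rho^{2/3}$, Proposition 5.1 gives $v_T\le4s\sqrt{T/\sigma}$.

For larger $T$ we use Proposition 5.2. If its first term is the greater, then $v_T\le\mu_T=O(s\rho/T)$. If not, Proposition 5.1 gives $v_T=O(s\sigma^{-1/2}\rho^{2/3}T^{-1/2})$. Summing the three geometric series,

$$\mathbb E\,V_S(s)=O(s\,\sigma^{-1/2}\rho^{1/3})\qquad(s\le1/20).$$

For all $s$ we have $V_S(s)\le\ln(2\rho)$. Hence (3.2) gives

$$\mathbb E\,I_S(\delta)=O\bigl(\sigma^{-1/2}\rho^{1/3}\log(2/\delta)\bigr)\qquad(0<\delta\le1). \tag{5.5}$$

With Theorem 3.1 this settles the case $\varepsilon>0$.

For $\varepsilon=0$ take $\delta=\sigma/(nK\rho)$. At most $nK$ pieces meet the union of the intervals $X_S$. Call such a piece *exceptional* if, for its vector $k$, the point $c_k$ is within $2\delta$ of one of its ends. Since $\partial c_k/\partial S=1/(2A_S(k))\ge1/(4\rho)$, this has probability at most $32\rho\delta/\sigma$. So the expected number of exceptional pieces is at most 32.

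Suppose a nonexceptional piece lies inside $X_S$ and contains a point $x$ with $r_S(x)\le\delta$. Then $|c_k-x|\le\delta$, so the piece contains $[x-\delta,x+\delta]$. There $r_S\le2\delta$, so the piece contributes at least 1 to $I_S(\delta)$. At most two pieces meet $X_S$ without lying inside it. Therefore

$$\mathbb E\,\nu_S(\delta)\le34+\mathbb E\,I_S(\delta),$$

and (3.3) and (5.5) complete the proof. □

## 6. Lower bounds

Call a set of samples a *certificate* if $\min G_{\mathcal T}=m$. With $\varepsilon=0$, the final set of SUM is a certificate with $N+1$ points.

**Proposition 6.1** If $\mathcal T$ is a certificate, then the intervals $[z-r(z),z+r(z)]$, $z\in\mathcal T$, cover $X$.

Proof: If $y$ is not covered, then $m\cosh(x-y)$ exceeds $G(x)$ at both ends of the gap containing $y$. Multiplied by $t$, this function and $G_{\mathcal T}$ are both affine in $t^2$ on the gap. Hence $G_{\mathcal T}(y)<m$. □

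**Theorem 6.1** For all sufficiently small $S_0$ and all $n\ge1/S_0$, there are $n$ items with the following property. For every $S\in[S_0,2S_0]$, we have $R,\rho=\Theta(1/S_0)$ and $K=O(1/S_0)$, and every certificate has $\Omega(\rho^{1/3}\log n)$ points. Thus the first bound of Theorem 5.1 is tight on these instances for $\sigma=1$.

Proof: Let $\omega(y)=1-|y-1|$ be the triangular density on $[0,2]$, and let $y_i$ be its $i/n$ quantile. Put $a_i=e^{y_i}/(2n)$ and $b_i=e^{-y_i}/(2n)$. Then $\Gamma=1$, $\rho=\Theta(1/S)$ and $1\le t_U\le e^3$.

By (2.2), $e_i(t)=\eta(y_i-x)/n$, where

$$\eta(z)=\min_j\cosh(z-\ln j)-1=\min_j\frac{(j-q)^2}{2jq},\qquad q=e^z.$$

The function $\eta$ is Lipschitz on $[-3,\infty)$, and $0\le\eta(z)\le e^{-2z}/2$. Hence, for $x\le3$, $G$ differs by $O(1/n)$ from

$$\bar G(x)=S/t+1+\int\eta(y-x)\,\omega(y)\,dy.$$

The integral is $\Theta(t^2)$ for $x\le3$. The upper bound is immediate. For the lower bound with $t\le1$, a fixed share of the $y\in[1/2,3/2]$ put $q=e^y/t$ at distance at least $1/4$ from the integers, and there $\eta\ge1/(32q(q+1))$. For $1\le t\le e^3$ it follows by continuity and positivity. In particular (2.3) gives $R=\Theta(1/S)$ and $K=O(1/S)$.

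Put $\theta=S^{1/3}$. A minimizer $\bar x$ of $\bar G$ on $x\le3$ has $e^{\bar x}=\Theta(\theta)$. So for small $S_0$ we have $\bar G'(\bar x)=0$ and $[\bar x,\bar x+1]\subset X$. Differentiating the density twice gives, on this interval,

$$\bar G''(x)=S/t+\eta(-x)-2\eta(1-x)+\eta(2-x)\le S/t+t^2=O(\theta^2).$$

Therefore $G(\bar x+h)-m=O(\theta^2h^2+1/n)$ for $0\le h\le1$. Since $m\ge1$ and $n^{-1/3}\le\theta$, there is an absolute constant $C$ with

$$r(\bar x+h)\le C\theta\,(h+n^{-1/6})\qquad(0\le h\le1).$$

Give $[\bar x,\bar x+1]$ the weight $dh/(h+n^{-1/6})$, whose total is at least $\frac16\ln n$. Once $C\theta\le1/2$, a sample in this interval covers weight at most $4C\theta$. By Proposition 2.1(i), a sample outside covers no more of it than the nearer end would. So Proposition 6.1 gives $|\mathcal T|\ge\ln n/(24C\theta)$.

Finally, $\log(nK\rho)=O(\log n)$ on these instances. □

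The perturbation in Theorem 5.1 cannot be dropped.

**Proposition 6.2** For every $n$ there is an instance with $n+1$ items, $\rho=3/2$ and $K=4$, in which every certificate has at least $n$ points.

Proof: Put $B_j=1+(n-j)/(8n)$ for $0\le j\le n$. Take $S=2/3$, $a_0=1/9$ and $b_0=7/8$. For $1\le i\le n$ take

$$b_i=\frac1{8n},\qquad a_i=2\Bigl(\frac1{B_i}-\frac1{B_{i-1}}\Bigr).$$

Then $\rho=3/2$, $t_U=1$, $F(1)=2$ and $\Gamma>0.93$, so $t_L>0.62$. The only breakpoints above $t_L$ are $t_{i1}=(B_{i-1}B_i)^{-1/2}$ for $1\le i\le n$. On the $n+1$ resulting pieces, $B(k)=B_j$ and $A(k)=1/B_j$. Hence $m=2$, attained at the $n+1$ points $t=1/B_j$.

By Proposition 2.1(i), no interval in Proposition 6.1 has a global minimizer in its interior. So the $n$ midpoints between consecutive minimizers need $n$ different samples. □

## 7. Conclusions

The Successive Underestimation Method needs no tolerance: with tolerance zero it is an exact method. When the ratio $t_U/t_L$ is polynomially bounded, its iterations and the local minima in its search interval are at most quasi-polynomial in number, even if there are exponentially many pieces. When only the major set-up cost is perturbed, the expected number of iterations grows like the cube root of the set-up cost ratio, and only logarithmically with the number of items and the size of the multipliers.

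We have not shown that the worst-case bound is tight. It remains open whether the problem is solvable in polynomial time for bounded $R$. Theorem 5.1 counts iterations, each with one evaluation of $F$, rather than bit operations. The lower bounds of Section 6 apply to methods that certify optimality with the underestimator $G_{\mathcal T}$.

## Appendix

Proof of Proposition 4.3: The definition of $t_U$ gives $\sum_i(b_it_U^2-a_i)=S>0$. Therefore

$$\frac34\sum_{\tau_i\ge2t_U}a_i\le\sum_{\tau_i>t_U}(a_i-b_it_U^2)\le\sum_{\tau_i\le t_U}b_i(t_U^2-\tau_i^2).$$

If $\tau_i\le t_U$, then $k_i(t_U)=1$ and $t_Ue_i(t_U)=b_i(t_U-\tau_i)^2$. Since $(t_U-2\tau_i)^2\ge0$,

$$b_i(t_U^2-\tau_i^2)\le2b_i(t_U-\tau_i)^2+b_i\tau_i^2=2t_Ue_i(t_U)+a_i.$$

For the same items and $t\ge t_L$ we have $k_i(t)\le R+1\le2R$. Using (2.3), we conclude that

$$\frac34\sum_{\tau_i\ge2t_U}a_i\le2(R-1)S+\sum_{\tau_i\le t_U}a_i\le2R\,A(k(t)).\quad\square$$

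## References

[1] Bouttier, C., Cesari, T., Ducoffe, M. and Gerchinovitz, S.: Regret Analysis of the Piyavskii–Shubert Algorithm for Global Lipschitz Optimization. arXiv:2002.02390.

[2] Cohen-Hillel, T. and Yedidsion, L.: The Periodic Joint Replenishment Problem Is Strongly NP-Hard. *Mathematics of Operations Research*, Vol.43 (2018), 1269-1289.

[3] Eisner, M.J. and Severance, D.G.: Mathematical Techniques for Efficient Record Segmentation in Large Shared Databases. *Journal of the ACM*, Vol.23 (1976), 619-635.

[4] Goyal, S.K.: Determination of Optimum Packaging Frequency of Items Jointly Replenished. *Management Science*, Vol.21 (1974), 436-443.

[5] Hansen, P., Jaumard, B. and Lu, S.-H.: On the Number of Iterations of Piyavskii's Global Optimization Algorithm. *Mathematics of Operations Research*, Vol.16 (1991), 334-350.

[6] Kelner, J.A. and Nikolova, E.: On the Hardness and Smoothed Complexity of Quasi-Concave Minimization. *Proceedings of FOCS* (2007), 472-482.

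[7] Kuno, T. and Konno, H.: A Parametric Successive Underestimation Method for Convex Multiplicative Programming Problems. *Journal of Global Optimization*, Vol.1 (1991), 267-285.

[8] Lu, L. and Posner, M.E.: Approximation Procedures for the One-Warehouse Multi-Retailer System. *Management Science*, Vol.40 (1994), 1305-1316.

[9] Minty, G.J.: Monotone (Nonlinear) Operators in Hilbert Space. *Duke Mathematical Journal*, Vol.29 (1962), 341-346.

[10] Porras, E. and Dekker, R.: New Bounds for the Joint Replenishment Problem: Tighter, but Not Always Better. *Econometric Institute Report* EI 2005-18, Erasmus University Rotterdam (2005).

[11] Schulz, A.S. and Telha, C.: Approximation Algorithms and Hardness Results for the Joint Replenishment Problem with Constant Demands. *Algorithms – ESA 2011*, LNCS Vol.6942, 628-639.

[12] Schulz, A.S. and Telha, C.: Integer Factorization and Riemann's Hypothesis: Why Two-Item Joint Replenishment Is Hard. arXiv:2007.09045.

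[13] Spielman, D.A. and Teng, S.-H.: Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time. *Journal of the ACM*, Vol.51 (2004), 385-463.

[14] Tanaka, T., Thach, P.T. and Suzuki, S.: Two Nonconvex Minimization Approaches for the Problem of Determining an Economic Ordering Policy for Jointly Replenished Items. *Journal of the Operations Research Society of Japan*, Vol.34, No.2 (1991).

[15] Tuisov, A. and Yedidsion, L.: The Continuous Joint Replenishment Problem Is Strongly NP-Hard. arXiv:2006.05310.

[16] Viswanathan, S.: A New Optimal Algorithm for the Joint Replenishment Problem. *Journal of the Operational Research Society*, Vol.47 (1996), 936-944.

[17] Wildeman, R.E., Frenk, J.B.G. and Dekker, R.: An Efficient Optimal Solution Method for the Joint Replenishment Problem. *European Journal of Operational Research*, Vol.99 (1997), 433-444.
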